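# Identifiability of Model-Based Co-Clustering under Unknown Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

The censored Gaussian latent block model is known to be identifiable when the reporting limits are fixed, known, and unrelated to the latent classes. We remove these three requirements. When each cell is censored by an unknown random function of its value, a $2\times2$ matrix identifies the model if and only if no nontrivial exponential tilt preserves the normalization of all block densities. Our main result lets each row be censored by an arbitrary unknown mechanism that depends on all of its measurements and on its latent class, provided that complete rows can occur. For matrices above an explicit size, the block parameters are then identifiable if and only if the same criterion holds within every row class. With $K$ row classes and $L\ge4$ column classes, $8L$ rows and $8L\log(3KL)$ columns suffice for almost every parameter value. The threshold $L\ge4$ and the order $\log K$ are both sharp.

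## 1 Introduction

The latent block model (LBM) groups the rows and the columns of a matrix and attaches one distribution to each pair of classes (Govaert and Nadif, 2003). In assay data, some entries are known only to lie beyond a detection limit. Fang, Liu and Zhang (2026) introduced the censored Gaussian latent block model (CGLBM) for such data. They proved that it is identifiable from two rows and two columns when the blocks are distinct and the censoring follows a known Type I design. Their discussion raises two departures from this design, namely uncertain limits and limits that depend on the latent classes. More generally, whether an analyte is quantified may depend, in an unknown way, on the other analytes in the sample and on the type of sample.

Other identifiability results for block models concern complete data (Keribin et al., 2015) or entries sampled independently of their values (Mariadassou and Tabouy, 2020). Frisch et al. (2022) fit a binary LBM with a parametric nonignorable mechanism. For Gaussian mixtures, Miao et al. (2016) and Sportisse et al. (2024) obtain identifiability under parametric mechanisms with a specified link. Miao et al. also show that dependence on the latent class can destroy it. Xie et al. (2026) allow dependence on latent variables but exclude self-censoring given those variables.

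A mechanism can be left unspecified when an observed variable predicts the outcome without otherwise affecting the response (Tang et al., 2003; D'Haultfœuille, 2010). Li et al. (2023) let the other incomplete outcomes play this role under a completeness condition. An LBM has no observed instrument, and the dependence of one continuous cell on the others has finite rank, so completeness fails. We borrow the instrumental idea, with the unobserved labels as instruments.

We replace the Type I assumption by three larger classes of unknown mechanisms. First, we show that an unknown nonrandom rule preserves identifiability, even when it depends on both partitions. This contains the identifiability result of Fang et al. Second, for random mechanisms acting on single cells, we describe all observationally equivalent parameter values. Third, for random mechanisms acting on whole rows and depending on the row class, we give a necessary and sufficient condition for identifiability. This is the main result. Fourth, we show that the number of columns it requires has the optimal order in $K$ for almost every parameter value.

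Section 2 defines the model and the mechanisms, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Appendix.

## 2 Gaussian latent block model with unknown censoring

### 2.1 Latent row and column classes

Write $[K]=\{1,\ldots,K\}$. The row labels $Z_1,\ldots,Z_n\in[K]$ and the column labels $W_1,\ldots,W_m\in[L]$ are independent, with probabilities $\pi_k>0$ and $\rho_\ell>0$. Given the labels, the cells $Y_{ij}$ are independent with densities $f_{Z_iW_j}$, where $f_{k\ell}$ is the $\mathcal N(\mu_{k\ell},\sigma^2_{k\ell})$ density. In natural form,
$$
f_{k\ell}(y)=c_{k\ell}\exp\{\eta_{k\ell}\cdot(y,y^2)\},\qquad
\eta_{k\ell}=\left(\frac{\mu_{k\ell}}{\sigma^2_{k\ell}},\,-\frac1{2\sigma^2_{k\ell}}\right).
$$
Let $\theta=(\pi,\rho,\mu,\sigma^2)$, and let $\mathbb P^Y_\theta$ be the law of the matrix $Y$. We write $\theta\sim\tilde\theta$ when the two values agree after the row classes and the column classes are relabeled.

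**Assumption 1 (Distinct blocks).** The $KL$ densities $f_{k\ell}$ are pairwise distinct.

We use Corollary 1 of Fang et al. (2026) in its uncensored form. If $n,m\ge2$, and $\theta,\tilde\theta$ have the same class numbers and satisfy Assumption 1, then
$$
\mathbb P^Y_\theta=\mathbb P^Y_{\tilde\theta}\quad\text{implies}\quad\theta\sim\tilde\theta. \tag{1}
$$

### 2.2 Reporting mechanisms

The report $D_{ij}$ is either the exact value $Y_{ij}$ or a censored report, such as an interval or a blank. The analyst can tell the two kinds apart. A *mechanism* $g$ is a conditional law of the report matrix $D$ given $(Y,Z,W)$. Let $\mathbb P^D_{\theta,g}$ be the resulting law of $D$. Because $g$ is unknown, we compare pairs $(\theta,g)$ and $(\tilde\theta,\tilde g)$ whose mechanisms may differ within one of the following classes.

**Assumption 2 (Nonrandom mechanism).** The probability $s(y,z,w)$ that all cells are exact, given $(Y,Z,W)=(y,z,w)$, takes only the values zero and one. For each $(z,w)$, it equals one on a set of positive Lebesgue measure.

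**Assumption 3 (Cellwise mechanism).** Given $(Y,Z,W)$, the reports are independent, and the law of $D_{ij}$ depends only on $Y_{ij}$. For each cell, the probability $s_{ij}(y)$ of an exact report given $Y_{ij}=y$ is positive on a set of positive measure.

**Assumption 4 (Rowwise mechanism).** Given $(Y,Z,W)$, the rows of $D$ are independent, and the law of row $i$ depends only on $Z_i$ and $Y_i=(Y_{i1},\ldots,Y_{im})$. For each $i$ and $k$, the function
$$
s_{ik}(y)=\Pr(\text{every cell of row } i\text{ is exact}\mid Y_i=y,\ Z_i=k),\qquad y\in\mathbb R^m,
$$
is positive on a set of positive measure.

The Type I design of Fang et al. satisfies all three assumptions, and every cellwise mechanism is rowwise. The functions $s_{ij}$ and $s_{ik}$ need not be monotone, continuous, or bounded away from zero. Under Assumption 4, the censoring events within a row may be arbitrarily dependent, and every row may have its own mechanism.

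### 2.3 Tilts and rigid sets

A *tilt* of a finite set of Gaussian densities is a function $h(y)=\exp(a_0+a_1y+a_2y^2)$ such that $\int hf=1$ for every $f$ in the set. Each $hf$ is then a Gaussian density. The set is *rigid* if its only tilt is $h\equiv1$.

**Lemma 1 (Rigid sets).**

1. A set of one or two Gaussian densities is never rigid.
2. The nonrigid triples contain a nonempty open set.
3. For $t\ge4$, Lebesgue almost every set of $t$ Gaussian densities is rigid.
4. A set containing three distinct densities with a common variance is rigid.

The proof is in Section A.2.

## 3 Identifiability

### 3.1 Nonrandom and cellwise mechanisms

**Proposition 1 (Unknown nonrandom rules).** Let $n,m\ge2$, and let $\theta,\tilde\theta$ have the same class numbers and satisfy Assumption 1. If $\mathbb P^D_{\theta,g}=\mathbb P^D_{\tilde\theta,\tilde g}$ for nonrandom mechanisms $g,\tilde g$, then $\theta\sim\tilde\theta$.

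Fixed limits may therefore be unknown and may vary from block to block. Random mechanisms introduce a new ambiguity. For a tilt $h$ of all block densities of $\theta$, let $\theta^h$ have the proportions of $\theta$ and the block densities $hf_{k\ell}$.

**Theorem 1 (Reporting equivalence for cellwise mechanisms).** Let $n,m\ge2$. Let $\theta$ and $\tilde\theta$ be arbitrary, possibly with repeated blocks and different class numbers. There exist cellwise mechanisms with $\mathbb P^D_{\theta,g}=\mathbb P^D_{\tilde\theta,\tilde g}$ if and only if
$$
\mathbb P^Y_{\tilde\theta}=\mathbb P^Y_{\theta^h}
$$
for some tilt $h$ of the block densities of $\theta$.

**Corollary 1 (Identifiability under cellwise mechanisms).** Fix $(K,L)$, let $n,m\ge2$, and consider the parameter values satisfying Assumption 1. Such a value is identifiable up to relabeling, whatever the unknown cellwise mechanism, if and only if its $KL$ block densities form a rigid set. This holds for almost every $\theta$ if and only if $KL\ge4$.

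The proofs are in Sections A.3 and A.4.

### 3.2 Rowwise mechanisms

Call row class $k$ *rigid* if $\{f_{k1},\ldots,f_{kL}\}$ is rigid. Let $r\in[K]$ be the largest number of row classes whose sets $\{\eta_{k1},\ldots,\eta_{kL}\}\subset\mathbb R^2$ are translates of one another. For $L\ge2$, we have $r=1$ outside a null set. The size conditions are
$$
n\ge8rL,\qquad m\ge8L\log(3KL),\qquad\text{and, if } r>1,\quad m\ge256\,r^6L^3. \tag{2}
$$
A *competitor* is any $\tilde\theta$ with class numbers $(K,L)$ whose densities are distinct within each row class. It need not be rigid, and (2) does not involve it.

**Theorem 2 (Identifiability under rowwise mechanisms).** Let $\theta$ satisfy Assumption 1.

1. Suppose that every row class is rigid and that (2) holds. If $\mathbb P^D_{\theta,g}=\mathbb P^D_{\tilde\theta,\tilde g}$ for a competitor $\tilde\theta$ and rowwise mechanisms $g,\tilde g$, then, after relabeling,
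$$
\tilde\mu=\mu,\qquad\tilde\sigma^2=\sigma^2,\qquad\tilde\rho=\rho .
$$
Moreover, there is a row $i$ such that $\tilde\pi_k\tilde s_{ik}=\pi_ks_{ik}$ almost everywhere for all $k$. In particular, $\theta\sim\tilde\theta$ if every $s_{ik}$ and $\tilde s_{ik}$ has essential supremum one.

2. Suppose that some row class is not rigid. Then, for all $n$ and $m$, there are a competitor $\tilde\theta$ and rowwise mechanisms with $\mathbb P^D_{\theta,g}=\mathbb P^D_{\tilde\theta,\tilde g}$ such that no relabeling makes the block parameters agree. All the essential suprema can be taken equal to one.

Lemma 1 turns this criterion into the following statements.

**Corollary 2 (Number of column classes).** Consider unknown rowwise mechanisms and parameter values satisfying Assumption 1.

1. If $L\ge4$, $n\ge8L$ and $m\ge8L\log(3KL)$, then $(\rho,\mu,\sigma^2)$ is identifiable for almost every $\theta$.
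2. If $L\le2$, the block parameters are never identifiable. If $L=3$, they fail to be identifiable on a set of positive measure.
3. If $L\ge3$ and the variance is constant within each row class, then $(\rho,\mu,\sigma^2)$ is identifiable whenever (2) holds.

The proof of Theorem 2 views the rows as conditionally independent observations of the word $W\in[L]^m$. A splitting theorem for product tensors matches most of the $L^m$ conditional laws of one row with laws of the competitor. This matching is initially an arbitrary map between words. We then replace the unknown functions $s_{ik}$ by exponential polynomials that satisfy the same linear relations. Their leading terms force the matching to act one coordinate at a time, and a small-ball estimate pairs the row classes up to tilts. The details are in Sections A.5 and A.6.

### 3.3 Sharpness

**Proposition 2 (Number of columns).** Under unknown rowwise mechanisms, the block parameters are not identifiable, for any $n$, in each of the following cases.

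1. $K>L^m$, for almost every $\theta$.
2. $K\ge m(L-1)+2$, with $\mu_{k\ell}=kL+\ell$ and $\sigma^2_{k\ell}=1$.

For $L\ge4$ and almost every $\theta$, the number of columns needed is thus at least $\log K/\log L$ and at most $\lceil8L\log(3KL)\rceil$. The second example has $r=K$, and its row classes are rigid when $L\ge3$. A term polynomial in $r$ is therefore unavoidable in (2).

**Proposition 3 (Restrictions on the mechanism).** For any $n$ and $m$, suitable mechanisms give $\theta$ and $\tilde\theta$ the same report law in each of the following cases.

1. The proportions agree, and the report of cell $(i,j)$ may depend randomly on $(Y_{ij},Z_i,W_j)$.
2. The two values are arbitrary, and the reports may depend jointly and randomly on all of $Y$.
3. The two values differ only in $\pi$, and the mechanisms are rowwise.

Assumption 4 therefore cannot be widened to allow arbitrary dependence on the column labels or across rows. The last case, essentially Example 7 of Miao et al. (2016), shows that $\pi$ requires a normalization such as the one in Theorem 2. Both propositions are proved in Section A.7.

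## 4 Discussion

Identifiability of the CGLBM does not require a known censoring design. Unknown nonrandom rules cause no loss. For random cellwise and rowwise mechanisms, an exponential tilt is the only obstruction to identifying the block parameters once the matrix is large enough. With at least four column classes, this obstruction is confined to a null set.

Several questions remain. Assumption 4 requires complete rows to have positive probability, so it excludes rules that always censor the smallest value in each row. We have not optimized the dependence on $L$ in (2) or the number of rows. The best exponent of $r$ in the number of columns is located only between one and six. Finally, the results concern the law of the reports and do not provide an estimator. Estimation from one matrix would need further structure, such as a mechanism shared by the rows.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

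Chung, F. R. K., Graham, R. L., and Wilson, R. M. (1989). Quasi-random graphs. *Combinatorica* 9, 345–362.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51, 898–902.

Fang, K., Liu, M., and Zhang, Q. (2026). Model-based co-clustering for censored data. arXiv:2611.01253.

Frisch, G., Leger, J.-B., and Grandvalet, Y. (2022). Learning from missing data with the binary latent block model. *Statistics and Computing* 32.

Govaert, G., and Nadif, M. (2003). Clustering with block mixture models. *Pattern Recognition* 36, 463–473.

Keribin, C., Brault, V., Celeux, G., and Govaert, G. (2015). Estimation and selection for the latent block model on categorical data. *Statistics and Computing* 25, 1201–1216.

Li, Y., Miao, W., Shpitser, I., and Tchetgen Tchetgen, E. J. (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics* 79. arXiv:2207.08535.

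Lovitz, B., and Petrov, F. (2023). A generalization of Kruskal's theorem on tensor decomposition. *Forum of Mathematics, Sigma* 11. arXiv:2103.15633.

Mariadassou, M., and Tabouy, T. (2020). Consistency and asymptotic normality of stochastic block models estimators from sampled data. *Electronic Journal of Statistics* 14. arXiv:1903.12488.

Miao, W., Ding, P., and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association* 111, 1673–1683.

Sportisse, A., Marbac, M., Laporte, F., Celeux, G., Boyer, C., Josse, J., and Biernacki, C. (2024). Model-based clustering with missing not at random data. *Statistics and Computing* 34. arXiv:2112.10425.

Tang, G., Little, R. J. A., and Raghunathan, T. E. (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90, 747–764.

Xie, H., Xue, F., and Wang, X. (2026). Identifiable deep latent variable models for MNAR data. arXiv:2603.24771.

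# Supplementary Appendix

## A Supporting results for Sections 2 and 3

### A.1 Exponential polynomials

For $e=(e_1,\ldots,e_d)\in(\mathbb R^2)^d$, define the *monomial* $X^e(y)=\exp\{\sum_je_j\cdot(y_j,y_j^2)\}$ on $\mathbb R^d$. Let $\mathcal R$ be the ring of finite real linear combinations of monomials. Order the exponents lexicographically, and let $\deg P$ be the largest exponent occurring in $P\ne0$. We use three standard facts.

**(F1)** Distinct monomials are linearly independent. In one variable this follows from their growth as $y\to\infty$, and it extends to products. A nonzero element of $\mathcal R$ is real analytic, so it vanishes only on a null set.

**(F2)** Largest exponents add under multiplication, and so do smallest exponents. Hence $\mathcal R$ is an integral domain whose units are the nonzero multiples of monomials.

**(F3)** The nonzero elements of a $t$-dimensional real subspace of $\mathcal R$ have exactly $t$ different degrees, by Gaussian elimination.

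### A.2 Proof of Lemma 1

Let $\psi$ be the Gaussian log normalizing function on $\mathbb R\times(-\infty,0)$. Its gradient is $(\mathrm EY,\mathrm EY^2)$ and is injective. With $a=(a_1,a_2)$, the function $h$ is a tilt of the densities with natural parameters $\eta_1,\ldots,\eta_t$ exactly when
$$
a_0+\psi(\eta_i+a)-\psi(\eta_i)=0,\qquad i=1,\ldots,t. \tag{A1}
$$
It is nontrivial exactly when $a\ne0$.

*Part 1.* It suffices to treat $t=2$. The function $a\mapsto\psi(\eta_1+a)-\psi(\eta_2+a)$ has a nonzero gradient at zero. Its level set through zero therefore contains some $a\ne0$, which solves (A1) for a suitable $a_0$.

*Part 2.* For distinct $x_1,x_2,x_3>0$, the function $e^y$ is a tilt that carries $\mathcal N(-x_i,2x_i)$ to $\mathcal N(x_i,2x_i)$. At this solution, the Jacobian of (A1) in $(a_0,a)$ has rows $(1,x_i,x_i^2+2x_i)$ and is nonsingular. The implicit function theorem gives a nontrivial tilt for every nearby triple.

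*Part 3.* For $a\ne0$, equation $i$ of (A1) has a nonzero gradient in $\eta_i$ and involves no other $\eta_{i'}$. The solutions $(a_0,a,\eta_1,\ldots,\eta_t)$ with $a\ne0$ thus form a manifold of dimension $t+3$. Its projection to $\mathbb R^{2t}$ is null when $t\ge4$.

*Part 4.* For a fixed variance, integrability requires $2a_2\sigma^2<1$, and then
$$
\log\int hf=\frac{a_2\mu^2+a_1\mu}{1-2a_2\sigma^2}+\text{a term free of }\mu .
$$
If this vanishes at three values of $\mu$, then $a_1=a_2=0$, and so $h\equiv1$. $\square$

### A.3 Proof of Proposition 1

The density of $Y$ is $\sum_{z,w}C(z,w)X^{e(z,w)}$ with $C(z,w)>0$. By Assumption 1, different labelings $(z,w)$ have different exponents. The density of a completely exact report is the same sum with each term multiplied by $s(y,z,w)$.

Fix $(z,w)$. There is a set of positive measure on which $s(\cdot,z,w)=1$ and all of the finitely many functions $s(\cdot,z',w')$ and $\tilde s(\cdot,z',w')$ are constant. Applying (F1) on this set shows that the term $C(z,w)X^{e(z,w)}$ also occurs in the density of $Y$ under $\tilde\theta$. By symmetry the two densities coincide, and (1) applies. $\square$

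### A.4 Proof of Theorem 1 and Corollary 1

For a real $K\times L$ matrix $M$, put
$$
T(M)=\mathrm E\prod_{i,j\le2}M_{Z_iW_j}=\sum_{k,k'}\pi_k\pi_{k'}\Big(\sum_\ell\rho_\ell M_{k\ell}M_{k'\ell}\Big)^2 .
$$
The terms with $k=k'$ show that $T(M)=0$ only if $M=0$. This is the four-cycle argument familiar from quasirandom graphs (Chung et al., 1989).

Suppose that the report laws agree. Let $p$ and $\tilde p$ be the one-cell densities of $Y$, and put $h=\tilde p/p$. The one-cell reports give $s_{ij}=h\tilde s_{ij}$ almost everywhere. For a set $A$ of cells, let $p_A$ and $\tilde p_A$ be the joint densities. Comparing the reports in which all cells of $A$ are exact gives
$$
\tilde p_A=p_A\prod_{(i,j)\in A}h(y_{ij}) \tag{A2}
$$
on a set of positive measure. Both sides are analytic, so (A2) holds everywhere.

Let $A$ be the leading $2\times2$ submatrix, and let $V$ be the span of the $f_{k\ell}$. The sections $y_{11}\mapsto p_A$, taken over all values of the other three cells, span $V$. Indeed, let a linear functional $\varphi$ on $V$ annihilate every section. Applying $\varphi$ in all four variables gives $T(M)=0$ for $M_{k\ell}=\varphi(f_{k\ell})$, so $\varphi=0$.

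The same holds for $\tilde\theta$, so (A2) gives $\tilde V=hV$. Gaussian densities are units of $\mathcal R$, and hence both $h$ and $1/h$ belong to $\mathcal R$. By (F2) and positivity, $h(y)=\exp(a_0+a_1y+a_2y^2)$.

The numbers $\kappa_{k\ell}=\int hf_{k\ell}$ are finite, since $\int hp=1$. Integrating (A2) gives $\mathrm E\prod_{(i,j)\in A}\kappa_{Z_iW_j}=1$ for every set $A$. Expanding the product in $T(\kappa-1)$ then gives $T(\kappa-1)=(1-1)^4=0$. Thus every $\kappa_{k\ell}=1$, and $h$ is a tilt. Equation (A2) for the whole matrix now reads $\mathbb P^Y_{\tilde\theta}=\mathbb P^Y_{\theta^h}$.

Conversely, let $h$ be a tilt. Take $s_{ij}=\min(1,h)$ and $\tilde s_{ij}=\min(1,1/h)$, and report a blank for every censored cell. Since
$$
\min(1,h)\,f_{k\ell}=\min(1,1/h)\,hf_{k\ell}, \tag{A3}
$$
each block has the same report law under $(\theta,g)$ and $(\theta^h,\tilde g)$. The mechanism $\tilde g$ depends only on $Y$, so $\theta^h$ may be replaced by $\tilde\theta$. This proves Theorem 1.

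For Corollary 1, rigidity implies identifiability by Theorem 1 and (1). A nontrivial tilt translates the finite set $\{\eta_{k\ell}\}$ by a nonzero vector, so $\theta^h$ satisfies Assumption 1 and $\theta^h\not\sim\theta$. The last claim follows from Lemma 1. $\square$

### A.5 Sums of Gaussian products

In this section $L\ge2$, and $\mathcal R$ is the ring in the variables $y_1,\ldots,y_m$. Probabilities refer to a *uniformly* random word with letters in $[L]$. Put
$$
q=(1-1/L)^{m/2},\qquad\beta=(L/m)^{1/2}.
$$

A *profile* is an ordered tuple $f=(f_1,\ldots,f_L)$ of distinct Gaussian densities. We say that two profiles $f$ and $f'$

- are *translates* if their sets of natural parameters are translates;
- are *parallel* if $\eta_\ell-\eta'_\ell$ does not depend on $\ell$;
- have the same *shape* if the function $f_\ell/f'_\ell$ does not depend on $\ell$.

These are equivalence relations, and each refines the one before it. If $f$ is rigid and $f'$ has the same shape, then $f'=f$, because $f'_1/f_1$ is a tilt of $f$.

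**Lemma 2 (Degrees and zeros).** Let $J\subset[m]$ with $|J|\ge m/2$. For $a\in[t]$, let $f_a=(f_{a1},\ldots,f_{aL})$ be a profile and let $\lambda_a\in\mathcal R$. For $w\in[L]^J$, write
$$
v_a(w)=\prod_{j\in J}f_{aw_j}(y_j)=c_a(w)X^{e_a(w)}.
$$
For each parallel class $G\subset[t]$, put $F_G(w)=\sum_{a\in G}\lambda_av_a(w)$.

1. There are exponents $b_1,\ldots,b_t$ such that, whenever $F_G(w)\ne0$, its degree equals $d_a(w):=b_a+e_a(w)$ for some $a\in G$.
2. Call $w$ *tied* if two different classes have nonzero sums $F_G(w)$ of equal degree. The probability that $w$ is tied is at most $t^2q/2$.
3. If the profiles in $G$ have distinct shapes and their coefficients are not all zero, then $\Pr\{F_G(w)=0\}\le(|G|-1)\beta$.

At an untied word, the total $\sum_GF_G(w)$ vanishes only if every $F_G(w)$ does. Otherwise its degree is one of the $d_a(w)$. Each map $d_a$ is injective.

**Proof.** *Part 1.* Fix $a_0\in G$. For $a\in G$, the difference $e_a(w)-e_{a_0}(w)$ does not depend on $w$. Thus $F_G(w)X^{-e_{a_0}(w)}$ lies in a fixed real space of dimension at most $|G|$. By (F3), it has at most $|G|$ possible degrees. Assign these to the members of $G$, and absorb the constant differences $e_a-e_{a_0}$ into the $b_a$.

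*Part 2.* Let $f_a$ and $f_{a'}$ be nonparallel. The equation $d_a(w)=d_{a'}(w)$ prescribes the value of $\eta_{aw_j}-\eta_{a'w_j}$ for every $j\in J$. This excludes at least one letter in each coordinate, so the equation has probability at most $q$. Sum over the pairs.

*Part 3.* Consider $F_G(w)X^{-e_{a_0}(w)}$, and extract the coefficient of a monomial that occurs in some $\lambda_aX^{e_a-e_{a_0}}$. This gives a real sum $S(w)=\sum_a\gamma_ac_a(w)$ with $u$ nonzero coefficients, where $1\le u\le|G|$. Discard the other indices. The positive vectors $(c_{a\ell})_\ell$ are pairwise nonproportional, because the profiles are parallel and have distinct shapes. We prove $\Pr(S=0)\le(u-1)\beta$ by induction on $u$, using a binomial estimate in the manner of Erdős (1945).

The case $u=1$ is clear. For $u\ge2$, choose $\ell,\ell'$ such that the ratios $c_{a\ell}/c_{a\ell'}$ take $u'\ge2$ distinct values $x_1,\ldots,x_{u'}$. Split $S=S_1+\cdots+S_{u'}$ according to the ratio. The sum $S_1$ has at most $u-u'+1$ terms, so $\Pr(S_1=0)\le(u-u')\beta$.

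Condition on $J'=\{j:w_j\in\{\ell,\ell'\}\}$ and on the letters outside $J'$. Then $S_i=A_ix_i^U$ with fixed $A_i$, where the number $U$ of letters equal to $\ell$ is $\mathrm{Binomial}(|J'|,1/2)$. If $A_1\ne0$, the polynomial-free exponential sum $\sum_iA_ix_i^U$ has at most $u'-1$ real zeros in $U$, by Rolle's theorem. Each value of $U$ has conditional probability at most $(|J'|+1)^{-1/2}$. Since $|J'|$ is $\mathrm{Binomial}(|J|,2/L)$,
$$
\mathrm E(|J'|+1)^{-1/2}\le\{\mathrm E(|J'|+1)^{-1}\}^{1/2}\le\Big\{\frac{L}{2(|J|+1)}\Big\}^{1/2}\le\beta .
$$
Hence $\Pr(S=0)\le(u-u')\beta+(u'-1)\beta$. $\square$

**Lemma 3 (Coordinatewise matching).** Let two profiles have sets of natural parameters $H$ and $\tilde H$, and exponent maps $e$ and $\tilde e$ on $[L]^m$. For fixed $b,\tilde b\in(\mathbb R^2)^m$, consider the equation
$$
b+e(w)=\tilde b+\tilde e(\tilde w). \tag{A4}
$$
Call coordinate $j$ *aligned* if $b_j+H=\tilde b_j+\tilde H$. There are permutations $\tau_1,\ldots,\tau_m$ of $[L]$ such that (A4) implies $\tilde w_j=\tau_j(w_j)$ for all $j$. All aligned coordinates have the same permutation $\tau$. If $u$ coordinates are not aligned, the words $w$ for which (A4) has a solution have probability at most $(1-1/L)^u$.

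**Proof.** Coordinate $j$ of (A4) defines an injection from a subset of $[L]$ into $[L]$. Extend it to a permutation $\tau_j$. The subset is all of $[L]$ exactly when $j$ is aligned, which gives the probability bound. For aligned $j$, the vector $b_j-\tilde b_j$ is the unique translation carrying $H$ onto $\tilde H$, so $\tau_j$ does not depend on $j$. $\square$

An *expansion* is a map $P(w)=\sum_k\lambda_kv_k(w)$ on $[L]^m$, with $J=[m]$, whose profiles have distinct shapes and whose coefficients $\lambda_k\in\mathcal R$ are all nonzero.

**Lemma 4 (Comparison of expansions).** Let $P$ be an expansion with $K$ profiles, at most $r$ of which are translates of one another. Let $\tilde P$ be an expansion with at most $K$ profiles. There is a set $\mathcal E(P,\tilde P)\subset[L]^m$, of probability at most $2r^3\beta+4K^4q$, with the following properties.

1. Suppose that $w\notin\mathcal E(P,\tilde P)$ and $P(w)=\tilde P(\tilde w)$. Then there are a bijection $k\mapsto\tilde k$ between the two sets of profiles and a permutation $\tau$ of $[L]$ such that, for every $k$, the profiles $f_k$ and $(\tilde f_{\tilde k\tau(\ell)})_\ell$ have the same shape and
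$$
\lambda_kv_k(w)=\tilde\lambda_{\tilde k}\tilde v_{\tilde k}(\tilde w). \tag{A5}
$$
2. Outside $\mathcal E(P,P)$, we have $P(w)\ne0$, and each value of $\deg P(w)$ is taken at most $r$ times.
3. If $r=1$ and the two expansions have the same profiles, the term $2r^3\beta$ can be omitted from the bound.

**Proof.** Since $\tilde P$ has at most $K$ profiles, some translation class contains at least one profile of $P$, and at least as many profiles of $P$ as of $\tilde P$. It contains at most $r$ from each. Fix a parallel class $G_1$ of $P$ inside it. Let $d_k$ and $\tilde d_{k'}$ be the maps given by Lemma 2(1) for $P$ and $\tilde P$. We take $\mathcal E=\mathcal E_1\cup\cdots\cup\mathcal E_6$, with the sets defined below.

*Step 1: leading terms.* Let $\mathcal E_1=\{w:F_{G_1}(w)=0\}$, and let $\mathcal E_2$ be the set of words tied for $P$. Their probabilities are at most $(r-1)\beta$ and $K^2q/2$. Outside these sets, $P(w)\ne0$ and $\deg P(w)=d_k(w)$ for some $k$. Hence $P$ takes each value at most $K$ times there.

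Let $\mathcal E_3$ consist of the remaining $w$ such that $P(w)=\tilde P(\tilde w)$ for some $\tilde w$ that is tied for $\tilde P$. Its probability is at most $K^3q/2$. For $w$ outside these three sets, every solution of $P(w)=\tilde P(\tilde w)$ satisfies
$$
d_k(w)=\tilde d_{k'}(\tilde w) \tag{A6}
$$
for some pair $(k,k')$.

*Step 2: a coordinatewise map for each pair.* Apply Lemma 3 to (A6) for each pair $(k,k')$. Call the pair *admissible* if its set $J$ of aligned coordinates has $|J|\ge m/2$. Let $\mathcal E_4$ consist of the $w$ for which (A6) has a solution for some inadmissible pair. Its probability is at most $K^2q$.

For an admissible pair, with its permutations $\tau_j$, define
$$
\Delta(w)=P(w)-\tilde P(\tau_1(w_1),\ldots,\tau_m(w_m)).
$$
Once the letters outside $J$ are fixed, $\Delta$ is a sum of the kind treated in Lemma 2, with nonzero coefficients. Its profiles are the $f_k$ and the profiles of $\tilde P$ reordered by $\tau$, so there are at most $2K$ of them. Let $\mathcal E_5$ consist of the words that are tied for this sum for some admissible pair. Its probability is at most $K^2(2K)^2q/2=2K^4q$.

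We have obtained the following statement.

$(*)$ Let $w\notin\mathcal E_1\cup\cdots\cup\mathcal E_5$ and $P(w)=\tilde P(\tilde w)$. Then (A6) holds for at least one pair. Every pair for which it holds is admissible, has $\tilde w_j=\tau_j(w_j)$ for all $j$, and has all parallel-class sums of its $\Delta$ equal to zero at $w$.

*Step 3: reduction to $r^2$ pairs.* Take $w$, $\tilde w$ and a pair as in $(*)$. The parallel class of $\Delta$ containing $G_1$ consists of $G_1$ and at most one parallel class $\tilde G$ of $\tilde P$. Since $F_{G_1}(w)\ne0$, the class $\tilde G$ is present and $F_{G_1}(w)=\tilde F_{\tilde G}(\tilde w)$.

Taking degrees shows that (A6) also holds for a pair with $k\in G_1$ and $k'\in\tilde G$. Both of these profiles lie in the translation class chosen at the start. We may therefore always use $(*)$ with an admissible pair from that class, and there are at most $r^2$ such pairs.

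*Step 4: cancellation shape by shape.* Fix one of these pairs and the letters outside its set $J$. Collect the terms of $\Delta$ that have the same shape. This is possible within $\mathcal R$, since profiles $f$ and $hf$ give products that differ by the factor $\prod_{j\in J}h(y_j)$. Each shape occurs at most once on each side.

If all collected coefficients vanish, the profiles of the two sides are paired by shape and the paired terms are equal. This is the conclusion of part 1.

Otherwise, some parallel class of $\Delta$ with at most $2r$ members has a nonzero collected coefficient. To see this, call a class *small* if it has at least as many profiles from $P$ as from $\tilde P$. A small class has at most $2r$ members. If every small class cancelled completely, each would have equally many profiles from the two sides. As $\tilde P$ has at most $K$ profiles, there could then be no other class, and all collected coefficients would vanish.

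In this second case, choose one such class and put the zeros of its sum into $\mathcal E_6$. Doing so for every pair and every choice of the letters outside $J$ gives $\Pr(\mathcal E_6)\le r^2(2r-1)\beta$, by Lemma 2(3). By $(*)$, the second case cannot occur for a solution with $w\notin\mathcal E$. This proves part 1. The six bounds add up to at most $2r^3\beta+4K^4q$.

*Part 2.* Take $\tilde P=P$. Let $w,w'\notin\mathcal E$ have the common degree $d_k(w)=d_{k'}(w')$. Since $w\notin\mathcal E_4$, the pair $(k,k')$ has an aligned coordinate, so $f_{k'}$ is a translate of $f_k$. Given $w$ and $k$, there are at most $r$ choices of $k'$, and each determines $w'$.

*Part 3.* If $r=1$, then $\mathcal E_1$ is empty. If the profiles also agree, the only pair in Step 4 has $k'=k$, and its $\tau$ is the identity. Each parallel class of $\Delta$ then contains a single shape, so $\mathcal E_6$ is empty. $\square$

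### A.6 Proof of Theorem 2

The use of tensor decompositions for latent class identifiability follows Allman et al. (2009). We need the splitting theorem of Lovitz and Petrov (2023, Theorem 4 of the arXiv version). A finite multiset of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans form a direct sum. Every finite multiset of nonzero vectors is a union of connected components whose spans form a direct sum.

**Splitting theorem.** Let $n\ge2$, and let $C$ be a connected multiset of at least two nonzero product tensors $x_1\otimes\cdots\otimes x_n$. Let $\delta_i(C)$ be the dimension of the span of their $i$th factors. Then
$$
\sum_{i=1}^n\{\delta_i(C)-1\}<\dim\operatorname{span}C .
$$

**Proof of part 1.** By Lemma 1, $L\ge3$. The row profiles $f_k$ have distinct shapes, by rigidity and Assumption 1. Put $N=L^m$ and $\rho(w)=\prod_j\rho_{w_j}$.

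*Step 1: matching the conditional laws of one row.* Replace every row of $D$ that is not completely exact by one symbol $*$. Given $W=w$, the resulting rows are independent. Row $i$ has a probability law $Q_{iw}$ on $\mathbb R^m\cup\{*\}$, whose density on $\mathbb R^m$ is
$$
R_{iw}=\sum_k\pi_ks_{ik}\,v_k(w).
$$
Equality of the report laws gives
$$
\sum_w\rho(w)\bigotimes_{i=1}^nQ_{iw}-\sum_w\tilde\rho(w)\bigotimes_{i=1}^n\tilde Q_{iw}=0 .
$$
Divide these $2N$ product tensors into connected components $C$. Each component sums to zero, and so has at least two members. The splitting theorem gives $\sum_C\sum_i\{\delta_i(C)-1\}\le2N$. Hence some row $i$ satisfies $\sum_C\{\delta_i(C)-1\}\le2N/n$. Fix this row, and drop it from the notation for $Q$, $R$ and $s$.

Let $V$ be the span of the $i$th factors of all components with $\delta_i(C)\ge2$. Then $\dim V\le4N/n$. In any other component, all $i$th factors are the same probability measure. Taking total masses shows that the signed weights of such a component sum to zero. Therefore
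$$
\sum_{w:\,Q_w=Q}\rho(w)=\sum_{\tilde w:\,\tilde Q_{\tilde w}=Q}\tilde\rho(\tilde w)\qquad\text{for every probability measure } Q\notin V. \tag{A7}
$$

*Step 2: replacing the mechanisms by exponential polynomials.* Write $R_w=\sum_ka_kv_k(w)$ with $a_k=\pi_ks_k$. For the competitor, combine the row classes that have the same shape. This gives $\tilde R_w=\sum_k\tilde a_k\tilde v_k(w)$ with at most $K$ profiles of distinct shapes. Only nonnegative terms are combined, so none of the functions $a_k$ or $\tilde a_k$ vanishes almost everywhere.

Take a basis of the real linear relations that hold almost everywhere among the $2N$ functions $R_w$ and $\tilde R_w$. These relations can be written as $A(y)(a(y),\tilde a(y))^\top=0$ for a matrix $A$ with entries in $\mathcal R$.

Consider the kernel of $A$ over the fraction field of $\mathcal R$. If some coordinate vanished on the whole kernel, the corresponding unit vector would lie in the row space. Clearing denominators would give a nonzero element of $\mathcal R$ whose product with the corresponding $a_k$ or $\tilde a_k$ vanishes almost everywhere. This contradicts (F1). Since the field is infinite, the kernel contains a vector with no zero coordinate. Clear its denominators and call it $(\lambda,\tilde\lambda)$.

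The expansions
$$
P(w)=\sum_k\lambda_kv_k(w),\qquad\tilde P(w)=\sum_k\tilde\lambda_k\tilde v_k(w)
$$
then satisfy every real linear relation satisfied by the measures $Q_w$ and $\tilde Q_w$.

*Step 3: most words are matched.* Let $\mathcal G$ be the set of words outside $\mathcal E(P,P)\cup\mathcal E(P,\tilde P)$ for which $Q_w\notin V$. By Step 2, the elements $P(w)$ with $Q_w\in V$ span a space of dimension at most $4N/n$. By (F3) and Lemma 4(2), at most $4rN/n$ such words lie outside $\mathcal E(P,P)$.

Condition (2) gives $4r/n\le1/(2L)$ and $q\le e^{-m/(2L)}\le(3KL)^{-4}$, so that $8K^4q<1/(4L)$. If $r>1$, it also gives $4r^3\beta\le1/(4L)$, and therefore
$$
\Pr(\mathcal G)>1-1/L. \tag{A8}
$$
If $r=1$, then $m>16L$ and $\beta<1/4$. Applying Lemma 4(3) to $\mathcal E(P,P)$ gives $\Pr(\mathcal G)>1-3/(4L)-2\beta>0$.

*Step 4: the block parameters.* Take $w\in\mathcal G$. By (A7), there is a word $\tilde w$ with $\tilde Q_{\tilde w}=Q_w$, and hence $\tilde P(\tilde w)=P(w)$. By Lemma 4(1), the competitor has $K$ distinct shapes, so no classes were combined in Step 2. After its rows and columns are relabeled, $\tilde f_k$ has the shape of $f_k$ for every $k$. Rigidity gives $\tilde f_k=f_k$.

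The two expansions now have the same profiles. If $r=1$, choose $\mathcal E(P,\tilde P)$ again using Lemma 4(3), and redefine $\mathcal G$ accordingly. Then (A8) holds for every $r$.

*Step 5: the column proportions.* If $f_k$ and $(f_{\tilde k\tau(\ell)})_\ell$ have the same shape, they are equal by rigidity. Assumption 1 then forces $\tilde k=k$. Thus the bijection in Lemma 4(1) is the identity, both for $(P,P)$ and for $(P,\tilde P)$.

Let $w\in\mathcal G$. If $Q_{w'}=Q_w$, then (A5) gives $v_1(w')=v_1(w)$, so $w'=w$. If $\tilde Q_{\tilde w}=Q_w$, then (A5) gives
$$
\deg\lambda_1+e_1(w)=\deg\tilde\lambda_1+e_1(\tilde w).
$$
By (A7), this equation has a solution for every $w\in\mathcal G$. By (A8) and Lemma 3, every coordinate is aligned. A nonempty finite set is not invariant under a nonzero translation, so $\deg\lambda_1=\deg\tilde\lambda_1$ and $\tilde w=w$. Equation (A7) now yields
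$$
\rho(w)=\tilde\rho(w)\quad\text{and}\quad R_w=\tilde R_w\ \text{ almost everywhere},\qquad w\in\mathcal G. \tag{A9}
$$
By (A8), $\mathcal G$ contains $L$ words that differ only in their first letter. Hence $\rho$ and $\tilde\rho$ are proportional, and so they are equal.

*Step 6: the row proportions.* By Lemma 2(2) and (3), a nontrivial combination $\sum_k\gamma_kv_k(w)$ with $\gamma_k\in\mathcal R$ vanishes with probability at most $K^2q/2+(r-1)\beta<1/L$. It therefore cannot vanish on all of $\mathcal G$. Hence the matrix $(v_k(w))_{w\in\mathcal G,\,k\in[K]}$ has a $K\times K$ minor that is nonzero in $\mathcal R$, and thus nonzero at almost every $y$.

By (A9), $\sum_k(a_k-\tilde a_k)v_k(w)=0$ almost everywhere for $w\in\mathcal G$. It follows that $\pi_ks_k=\tilde\pi_k\tilde s_k$ almost everywhere. Taking essential suprema gives the last assertion of part 1.

**Proof of part 2.** Let $h\not\equiv1$ be a tilt of row class $k_0$. Obtain $\tilde\theta$ by replacing each $f_{k_0\ell}$ with $hf_{k_0\ell}$. This is a competitor. The sum $\sum_{k,\ell}\eta_{k\ell}$ changes, so no relabeling restores the block parameters.

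In rows of class $k_0$, report the cells independently. Under $g$ a cell is exact with probability $\min(1,h)$, under $\tilde g$ with probability $\min(1,1/h)$, and otherwise it is blank. Report all other rows exactly. By (A3), the report laws agree. The function $h$ takes values on both sides of one, so all the essential suprema equal one. $\square$

### A.7 Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Regard $v_k(y)=(v_k(w)(y))_w$ as a vector in $\mathbb R^N$, where $N=L^m$. Obtain $\tilde\theta$ by adding a small $\varepsilon\ne0$ to every mean in row class $K$. We show below that, on some closed ball $B\subset\mathbb R^m$,
$$
\tilde v_K(y)-v_K(y)=\sum_{k<K}\gamma_k(y)v_k(y), \tag{A10}
$$
with continuous $\gamma_k$ that tend to zero uniformly as $\varepsilon\to0$.

Given (A10), let each row be either exact or entirely blank. Take $s_{ik}=\frac12\mathbb I_B$ for all $k$, and
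$$
\tilde s_{iK}=\tfrac12\mathbb I_B,\qquad\tilde s_{ik}=\tfrac12(1-\pi_K\gamma_k/\pi_k)\,\mathbb I_B\quad(k<K).
$$
For small $\varepsilon$ these are rowwise mechanisms, and $R_{iw}=\tilde R_{iw}$ for all $i$ and $w$. The report laws then agree for every $n$.

*Case 1.* Put $y^\circ=(2,4,\ldots,2^m)$. For a profile with unit variances and means $\mu_1,\ldots,\mu_L$, the entry $v(w)(y^\circ)$ is a constant multiple of
$$
\exp\Big\{\sum_\ell\ \sum_{j:\,w_j=\ell}\big(2^j\mu_\ell-\mu_\ell^2/2\big)\Big\}.
$$
These are $N$ distinct monomials in the means, so they are linearly independent by (F1). Consequently, $\det(v_1(y^\circ),\ldots,v_N(y^\circ))$ is a nonzero analytic function of the block parameters. For almost every $\theta$, the vectors $v_1(y),\ldots,v_N(y)$ thus form a basis for all $y$ in a closed ball around $y^\circ$. Since $N<K$, this gives (A10).

*Case 2.* Let $\phi$ be the standard normal density. The profile with means $t+\ell$ has
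$$
v(w)(y)=\Big\{\prod_j\phi(y_j-w_j)\Big\}\exp\Big(t\sum_jy_j-\frac{mt^2}2\Big)\exp\Big(-t\sum_jw_j\Big).
$$
The sum $\sum_jw_j$ takes $M=m(L-1)+1$ consecutive values, and $M<K$. By the Vandermonde determinant, $v_1(y),\ldots,v_M(y)$ are linearly independent, and their span contains this vector for every $t$. This gives (A10) on any closed ball. $\square$

**Proof of Proposition 3.** In each case, censored cells are reported as blanks.

1. Report a cell of block $(k,\ell)$ exactly with probability $\min(1,\tilde f_{k\ell}/f_{k\ell})$ under $\theta$, and with probability $\min(1,f_{k\ell}/\tilde f_{k\ell})$ under $\tilde\theta$. In both models its exact report has density $\min(f_{k\ell},\tilde f_{k\ell})$.
2. Apply the same construction to the two densities of the whole matrix, reporting either all cells or none.
3. Report a whole row of class $k$ with probability $\tilde\pi_k$ under $\theta$, and with probability $\pi_k$ under $\tilde\theta$. Otherwise leave the row blank. In both models, $R_{iw}=\sum_k\pi_k\tilde\pi_kv_k(w)$. $\square$
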